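# Speed limits of a bipedal robot with inertial disc: steady and stop-and-go gaits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a planar biped with an inertial disc can walk on level ground if its feet must not slip and its disc speed must stay bounded. The steps have a fixed length. The centre of mass stays within half a step of the stance foot, and arrives midway between the feet on a descending path. For a geometry with vertical impact impulse and a small friction coefficient $\mu$, the best speed of a gait that repeats at every step is of order $\mu^{1/4}$. On the same geometry we construct stabilizable stop-and-go gaits whose speed does not depend on $\mu$. Lower bounds on the travel time, valid for any torques and any disc, match these constructions. They give the optimal speed up to constant factors for every period, and its exact asymptotics in three ranges of periods. For a two-legged robot with short steps, legs of length $\ell$ and centre of mass at the hip, the limit is $\frac12\sqrt{g\ell}$, half of the classical take-off bound.

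*Keywords:* Walking, Robots, Hybrid model, Friction, Performance limits, Periodic control

## 1. Introduction

Speed is one of the main reasons for building dynamic walkers. A hip that vaults over a rigid leg of length $\ell$ cannot pass the top faster than $\sqrt{g\ell}$ without lifting the foot (Alexander, 1989). Usherwood (2005) refined this bound for finite steps of a passive pendulum. For a robot without a disc that follows a given joint path, the timing is imposed by the dynamics, and the contact conditions can be checked along it (Chevallereau et al., 2004; Westervelt et al., 2007).

An inertial disc makes the timing a design variable. Such robots were proposed by Kieffer and Bale (1993), and studied by Spong et al. (2000) and Rouchon and Sira-Ramírez (2003). In Novaes et al. (2014), the starting point of this paper, the designer first fixes the geometry of the step. A speed profile is then chosen so that the angular momentum repeats after one step, and the gait is stabilized by feedback. The speeds that the ground contact allows are not determined there. Recently, Asano et al. (2026) found numerically that a periodic disc speed made their one-step gaits slow, and left fast gaits for future work.

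We show that repeating every step can cost an unbounded factor in speed, and we determine that factor. Consider the two-legged robot with its centre of mass at the hip, taking steps of length $L\ll\ell$ and keeping the hip within $L/2$ of the stance foot horizontally. Fix the friction coefficient $\mu$. The best mean speed of a gait that repeats after $n$ steps is asymptotic to

$$
\begin{cases}
\frac12(\mu g^2\ell L)^{1/4}, & n\ll(\ell/\mu L)^{1/2},\\[2pt]
\frac12(\mu g nL)^{1/2}, & (\ell/\mu L)^{1/2}\ll n\ll \ell/\mu L,\\[2pt]
\frac12(g\ell)^{1/2}, & n\gg\ell/\mu L .
\end{cases}
$$

Aperiodic motions do not improve on the last value.

The mechanism is simple. Each impact removes angular momentum, and only gravity can restore it. For this the robot must spend more time ahead of its foot than behind it, which friction prevents in a fast step. It is better to borrow momentum from the disc during many fast steps, and then repay it while leaning forward almost at rest. In units of $\sqrt{g\ell}$, a second of walking at speed $v$ costs $v^2$ seconds of leaning, so the mean speed is $v/(1+v^2)\le\frac12$.

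That an unsteady regime can beat every steady one is a classical idea of periodic control (Gilbert, 1976). Long and Srinivasan (2013) used it to explain energy-saving mixtures of walking, running and resting. We know of no earlier version for the top speed of a robot with a disc.

Section 2 gives the model and the hypotheses. Section 3 constructs the gaits. Section 4 proves that they are asymptotically optimal, and also treats a limited disc and a robot that leans forward. Section 5 stabilizes the gaits, and Section 6 evaluates the bounds at ordinary friction coefficients.

## 2. Dynamic model

We use the class of robots of Novaes et al. (2014): planar chains of rigid links with actuated joints and unactuated point feet. One link is a disc of inertia $J>0$, centred on its axle. The ground is level. Phases of single support are separated by instantaneous rigid impacts, in which the ground acts only on the landing foot. The torques are not impulsive, but no bound is imposed on them.

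### 2.1 Admissible walks

Let $m$ be the total mass, $(X,Z)$ the centre of mass, and $x$ its horizontal position relative to the stance foot. The ground forces and impulses lie in the friction cone exactly when

$$
|d\dot X|\le\mu\,(g\,dt+d\dot Z)\tag{1}
$$

as measures in time.

Let $\sigma$ and $\sigma_c$ be the angular momenta about the stance foot and the centre of mass, counted positive for a forward fall. For a step of length $L$, the standard balance laws (Westervelt et al., 2007) are

$$
\sigma=m(Z\dot X-x\dot Z)+\sigma_c,\qquad \dot\sigma=mgx,\qquad \sigma^+=\sigma^-+mL\dot Z^- .\tag{2}
$$

Superscripts $-$ and $+$ denote values just before and just after an impact.

Fix $L>0$ and $\kappa>0$. A *walk* is a motion with impacts at times $0=t_0<t_1<\cdots\to\infty$, with absolutely continuous velocities on each step, that satisfies the following hypotheses.

- **HW1)** The friction condition (1) holds.
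- **HW2)** Every step has length $L$, begins at $x=-L/2$, ends at $x=L/2$, and has $|x|\le L/2$ throughout.
- **HW3)** At every impact, $\dot Z^-\le-\kappa\dot X^-$.
- **HW4)** All velocities, including that of the disc, are bounded. The bound may depend on the walk.

Backward motion is allowed. The mean speed is $\bar v=\limsup_k kL/t_k$. A walk is *$n$-periodic* if its state, apart from the disc angle, repeats after $n$ steps, where $n$ need not be minimal. It is *steady* if it is $1$-periodic.

### 2.2 The two-legged robot

The basic example has two identical straight legs of length $\ell$ and the disc at the hip. Each leg has its centre of mass on its axis and a positive inertia about that point. Let $H\in(0,\ell]$ be the height of the robot's centre of mass when it stands upright. We call the robot *balanced* if $H=\ell$, so that its centre of mass is always at the hip. As usual for straight legs, contact of the swing foot while the legs cross is ignored.

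Let $\delta$ be half the angle between the legs and $\gamma$ the forward tilt of their bisector. At an impact, $\gamma=0$ and $\delta=\alpha$, where $L=2\ell\sin\alpha$. By symmetry, the centre of mass is then midway between the feet. With $s=\sin\alpha$ and $c=\cos\alpha$, the velocities of the front foot (upper signs) and rear foot are

$$
\big(\dot X-Hc\,\dot\gamma\pm\ell c\,\dot\delta,\ \ \dot Z\mp\ell s\,\dot\gamma+Hs\,\dot\delta\big).\tag{3}
$$

Before the impact the rear foot is at rest and the front foot is not rising, so $\dot\gamma^-\ge0$. Hence

$$
\dot Z^-+\frac{H}{\ell}\tan\alpha\;\dot X^-=-\frac{s(\ell^2-H^2)}{\ell}\,\dot\gamma^-\le0 .
$$

Thus HW3 holds with $\kappa=(H/\ell)\tan\alpha$, however the swing leg moves.

### 2.3 A change of units

Define

$$
v_*=\sqrt{\frac{gL}{2\kappa}},\qquad \varepsilon=2\mu\kappa .
$$

From now on, horizontal lengths are measured in units of $L$, time in units of $L/v_*$, and angular momentum in units of $mgL^2/v_*$. Write $v=\dot X$ and $z=Z/(2\kappa L)$. Speeds are then in units of $v_*$, and

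$$
|dv|\le\varepsilon\,(dt+d\dot z),\qquad \dot\sigma=x,\qquad \sigma^+-\sigma^-=\dot z^-\le-\tfrac12v^- .\tag{4}
$$

Step $k$ has duration $T_k=t_k-t_{k-1}$ and local time $\tau=t-t_{k-1}$. Put $\sigma_k=\sigma(t_k^+)$ and $v_k^\pm=v(t_k^\pm)$. Then

$$
\sigma_k-\sigma_{k-1}\le G_k-\tfrac12v_k^-,\qquad
G_k:=\int_0^{T_k}x\,d\tau=\int_0^{T_k}\Big(\frac{T_k}2-\tau\Big)v\,d\tau .\tag{5}
$$

The last equality is an integration by parts.

Choose $K$ such that $\sup z-\inf z\le K^2/8$. Extend a periodic walk to all real times. Since $\ddot z\ge-1$ by (4), we have $z(t+r)\ge z(t)+r\dot z(t^\pm)-r^2/2$ for every real $r$. Taking $r=\dot z(t^\pm)$ gives $|\dot z|\le K/2$. For a periodic walk with time period $P$, and any interval $I$, it follows that

$$
\operatorname{Var}_I v\le\varepsilon(|I|+K),\qquad \sup v-\inf v\le\tfrac12\varepsilon P .\tag{6}
$$

The second bound holds because the variation over a full period is at most $\varepsilon P$.

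## 3. Design of the trajectory

### 3.1 Choosing a geometry

A geometry prescribes the body joints as smooth functions $\mathbf q_r=\mathbf h_r^{ref}(q_N)$ of the absolute orientation $q_N$. Let $\mathcal W$ be the manifold of states that follow it. As in Novaes et al. (2014), $\mathcal W$ must be impact invariant. The swing foot must clear the ground, and must leave it and reach it transversally.

We call the geometry *regular* if, in addition:

1. $x$ runs from $-\frac12$ to $\frac12$, with $dx/dq_N>0$;
2. the path of the centre of mass ends with a negative slope, whose physical value we take as $-\kappa$;
3. the impact impulse is vertical and upward.

Condition 3 concerns only the end slopes of $\mathbf h_r^{ref}$. It makes $v$ continuous at impacts and is needed only for the constructions.

**Proposition 1.** *Every two-legged robot has a regular geometry for all sufficiently small $\alpha$. A balanced robot has one for every $\alpha\in(0,\pi/2)$.*

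**Proof.** We use physical units in this proof. By reflection symmetry, twice the kinetic energy is

$$
m(\dot X^2+\dot Z^2)+I_\gamma\dot\gamma^2+I_\delta\dot\delta^2+J\Omega^2 .
$$

Here $\Omega$ is the absolute disc speed, and $I_\gamma,I_\delta$ are functions of $\delta$ bounded away from zero. By (3), a vertical impulse $\Pi>0$ on the front foot changes $(\dot Z,\dot\gamma,\dot\delta)$ by $\Pi\,(1/m,-\ell s/I_\gamma,Hs/I_\delta)$. The incoming velocity of that foot is $(2\ell c\,\dot\delta^-,-2\ell s\,\dot\gamma^-)$. The impulse therefore stops it exactly when

$$
\dot\gamma^\pm=\frac{\Pi}{2\ell s}\Big(\frac1m+\frac{H^2s^2}{I_\delta}\mp\frac{\ell^2s^2}{I_\gamma}\Big),\qquad
\dot\delta^\pm=\frac{Hs\,\Pi}{2}\Big(\pm\frac1{I_\delta}-\frac1{I_\gamma}\Big).
$$

Let $q_N=\theta$ be the angle of the stance leg, so that $\dot\theta^\pm=\dot\gamma^\pm\mp\dot\delta^\pm$. The numbers $\dot\gamma^\pm$, $\dot\theta^\pm$ and $\dot X=c(H\dot\gamma^-+\ell\dot\delta^-)$ are positive for small $\alpha$, because the term $\Pi/(2m\ell s)$ dominates. For a balanced robot they are always positive, because $I_\gamma=I_\delta$ gives $\dot\theta^\pm=\dot\gamma^+=\Pi/(2m\ell s)$. The rear foot lifts off with vertical speed $2\ell s\,\dot\gamma^+>0$.

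It remains to join these end states. Let $\varphi$ be the forward angle of the swing leg, put $p=\sin\theta$, and prescribe $\sin\varphi=p+E(p)$. Then $x=\ell p+\frac12(\ell-H)E(p)$. Impact invariance requires $E(\pm s)=0$, with the negative end slopes $-2\dot\gamma/\dot\theta$.

Choose a small smooth $E$ with these data, with $E'\ge\min\{E'(-s),E'(s)\}$, and with $pE(p)>0$ for $0<|p|<s$. Then $dx/dp$ is positive at both ends and hence everywhere. Inside the step, the foot height $\ell(\cos\theta-\cos\varphi)$ is positive except where the legs cross. Condition 2 follows from Section 2.2. ∎

On a regular geometry, write the path of the centre of mass as $z=f(x)$, and define

$$
B=\max|f'|,\qquad M_c=\big(\max(-f'')\big)^{-1/2},\qquad U=\frac{M_c}{1+M_c^2}.
$$

We have $f(-\frac12)=f(\frac12)$ and $f'(\frac12)=-\frac12$. By Taylor's formula $f''=-1$ at some point, so $M_c\le1$. Between impacts, the friction condition is

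$$
|\dot v|\le\varepsilon\,(1+f''v^2+f'\dot v).\tag{7}
$$

It holds strictly if $0<v\le M$, $|\dot v|\le a$ and

$$
a(1+\varepsilon B)<\varepsilon\,(1-M^2/M_c^2).\tag{8}
$$

Any positive Lipschitz speed $v(t)$ can be produced on $\mathcal W$. Indeed, $\sigma$ contains the disc speed with a nonzero coefficient. So the unactuated equation $\dot\sigma=x$ determines the disc speed, and the other equations determine the torques. Equality holds in (5). A periodic speed satisfying (7) therefore gives a periodic walk exactly when

$$
\sum_{k=1}^n\big(G_k-\tfrac12v_k^-\big)=0.\tag{9}
$$

For $n=1$ this is the design condition of Novaes et al. (2014).

### 3.2 Finding a fast steady gait

**Proposition 2.** *On a regular geometry, let $0<a<1$ and suppose that (8) holds with $M=a^{1/4}$. Then there is a steady walk with $v>0$ and $\bar v=\frac12a^{1/4}$.*

**Proof.** Put $T=2a^{-1/4}$ and

$$
\psi_T(\tau)=\frac{3T^2}{32}-\frac{\tau(T-\tau)}2,\qquad\text{so that}\qquad\int_0^T|\psi_T|\,d\tau=\frac{T^3}{32}.\tag{10}
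$$

This function is positive on the first and last quarters of $[0,T]$ and negative in between. Take $v(0)=1/T$ and $\dot v=a\operatorname{sign}\psi_T$.

Then $v-1/T$ is odd about $T/2$, so the step has length $1$ and $v(T)=1/T$. Also $|v-1/T|\le aT/4=\sqrt a/T$, so $0<v<2/T=M$. Finally $\psi_T'=\tau-T/2$, and (5) gives

$$
G=\int_0^T\psi_T\,\dot v\,d\tau=\frac{aT^3}{32}=\frac1{2T}.
$$

This is (9). ∎

### 3.3 Finding a stop-and-go gait

**Proposition 3.** *On a regular geometry, let $n\ge2$, and let $a,M>0$ satisfy (8) and $M^2\le an$. Then there is an $n$-periodic walk with $0<v\le M$ and*

$$
\bar v\ge\Big(\frac1M+M+\frac M{an}\Big)^{-1}.\tag{11}
$$

**Proof.** Place the impacts at integer values of $X$, so that $x=X-\lfloor X\rfloor-\frac12$. For $R>0$ and small $\eta>0$, prescribe $v=V(X)$, where

$$
V(X)=\min\Big\{M,\ \sqrt{\eta^2+2a\operatorname{dist}\big(X,[-R\eta,0]+n\mathbb Z\big)}\Big\}.
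$$

The robot accelerates, cruises, brakes, and then creeps for a time $R$ just before an impact. We have $|\dot v|=\frac12|(V^2)'|\le a$, so (7) holds. The left side of (9) is

$$
\Phi(\eta,R)=\int_0^n\frac{x}{V}\,dX-\frac12\sum_{k=1}^nV(k),
$$

which is continuous in $R$.

Let $\eta\to0$ with $R$ bounded. Then $V$ converges uniformly to

$$
V_0(X)=\min\big\{M,\sqrt{2a\operatorname{dist}(X,n\mathbb Z)}\big\}.
$$

The creeping segment contributes $R/2+o(1)$ to the integral. On the remaining segment $[0,n-R\eta]$, the time spent within a small distance $r$ of the ends is $O(\sqrt r)$, uniformly in $\eta$. The duration of this segment therefore tends to

$$
P_0=\int_0^n\frac{dX}{V_0}=\frac nM+\frac Ma .
$$

Its contribution to the integral tends to $\int_0^nx\,V_0^{-1}dX$, which vanishes by the symmetry $X\mapsto n-X$.

Thus $\Phi\to\frac12(R-R_0)$, where $R_0=\sum_{k=1}^nV_0(k)$ satisfies $0<R_0\le(n-1)M$. By the intermediate value theorem, $\Phi$ has a zero $R(\eta)$ that tends to $R_0$. The period tends to $P_0+R_0<P_0+nM$, so (11) holds for small $\eta$. ∎

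## 4. Limits on the walking speed

### 4.1 The optimal speed for each period

The first theorem assumes no geometry, and allows any impulse in the friction cone.

**Theorem 4.** *For walks satisfying HW1–HW4, the following bounds hold.*

*(a) Every walk has $\bar v\le\frac12+\frac\varepsilon4$.*

*(b) Every steady walk has $\bar v^2/(1+\bar v^2)\le\sqrt{\varepsilon/8}$.*

*(c) If $\varepsilon\le1$, every $n$-periodic walk has*

$$
\bar v\le\tfrac12\sqrt{n\varepsilon}+C\varepsilon^{1/4}
\qquad\text{and}\qquad
\bar v\le\tfrac12\varepsilon^{1/4}\big(1+C\varepsilon^{1/4}+Cn\sqrt\varepsilon\big),
$$

*where $C$ depends only on the height bound $K$.*

**Theorem 5.** *Fix a regular geometry. Let $\bar v_n$ be the supremum of $\bar v$ over the $n$-periodic walks on $\mathcal W$, and $\bar v_\infty$ the supremum over all walks on $\mathcal W$. Then $\bar v_\infty\ge U$ for every $\varepsilon>0$. As $\varepsilon\to0$, we have $\bar v_\infty\to U$ and*

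$$
\bar v_n\sim
\begin{cases}
\frac12\varepsilon^{1/4} & \text{if } n\sqrt\varepsilon\to0,\\[2pt]
\frac12\sqrt{n\varepsilon} & \text{if } n\sqrt\varepsilon\to\infty\text{ and }n\varepsilon\to0,\\[2pt]
U & \text{if } n\varepsilon\to\infty .
\end{cases}
$$

*For all small $\varepsilon$ and all $n$, the ratio of $\bar v_n$ to $\min\{1,\varepsilon^{1/4}+\sqrt{n\varepsilon}\}$ lies between two positive constants that depend only on the geometry.*

The best steady gait on a regular geometry can thus be improved by a factor asymptotic to $2U\varepsilon^{-1/4}$, and by no more.

**Corollary 6.** *For the balanced robot,*

$$
v_*=\sqrt{g\ell\cos\alpha},\qquad \varepsilon=2\mu\tan\alpha,\qquad U=\frac{\cos\alpha}{1+\cos^2\alpha}.
$$

*Theorem 5 holds uniformly for $\alpha\le\pi/4$, with the suprema taken over all walks, whatever the motion of the swing leg. For fixed $\mu$ and $\alpha\to0$, it gives the three speeds displayed in Section 1.*

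The proofs use two lemmas. One-sided limits at the ends of a step count as values in that step.

**Lemma 7.** *Let $0<M\le1$. If $M<1$, suppose that every step of a walk contains an instant with $v\le M$. Then*

$$
\bar v\le\frac M{1+M^2}\Big(1+\varepsilon\big(M^{-2}-\tfrac12\big)\Big).
$$

**Proof.** On step $k$, let $M_k$ be the maximum of $v$, $W_k$ its total variation, and $D_k$ its negative variation. By HW2, $M_kT_k\ge1$ and $\frac12-x\ge\max\{0,1-M_k\tau\}$. Integrating gives $G_k\le T_k/2-1/(2M_k)$. Also $v_k^-\ge M_k-D_k$. With $\chi(M)=\frac12(M+1/M)$, inequality (5) yields

$$
\sigma_k-\sigma_{k-1}\le\tfrac12T_k-\chi(M_k)+\tfrac12D_k .\tag{12}
$$

The function $\chi$ is convex, with $\chi'(M)=-\frac12(M^{-2}-1)\le0$. If $M<1$, then $M_k\le M+W_k$. So for every $M\le1$,

$$
\chi(M_k)\ge\chi(M)-\tfrac12(M^{-2}-1)W_k .
$$

By (4) and HW4, the variation of $v$ up to time $t_k$ is at most $\varepsilon t_k+O(1)$. Since $v$ is bounded, its negative variation is at most $\frac12\varepsilon t_k+O(1)$. Since $\sigma$ is bounded, summing (12) gives

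$$
k\,\chi(M)\le\tfrac12t_k\Big(1+\varepsilon(M^{-2}-1)+\tfrac12\varepsilon\Big)+O(1).
$$

Divide by $t_k\chi(M)$ and let $k\to\infty$. ∎

The next lemma says that only a slow step can restore momentum.

**Lemma 8.** *In a periodic walk with $\varepsilon\le1$, if $\sigma_k\ge\sigma_{k-1}$, then $v_k^\pm\le C\varepsilon^{1/4}$, where $C$ depends only on $K$.*

**Proof.** Put $u=v_k^-$. By (6), $v_k^+\le u+\varepsilon K$, so it is enough to bound $u$. We may assume $u>\max\{\sqrt{8\varepsilon},4\varepsilon K\}$.

Then $\varepsilon(2/u+K)<u/2$, so (6) gives $v>u/2$ on $[t_k-2/u,t_k)$. The centre of mass advances by more than $1$ in that interval, and HW2 forces $T_k<2/u$. By (5), $G_k$ is at most $T_k^2/8$ times the oscillation of $v$ on the step. Hence

$$
\frac u2\le G_k\le\frac{\varepsilon(2/u+K)}{2u^2},
$$

that is, $u^4\le\varepsilon(2+Ku)$. This gives first $u\le2+K$, and then $u\le C\varepsilon^{1/4}$. ∎

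**Proof of Theorem 4.** Part (a) is Lemma 7 with $M=1$.

For (b), let $T=1/\bar v$ and write $v=\inf v+y$. By (6), $0\le y\le\varepsilon T/2$. The step has length $1$, so $v^-\ge\inf v=(1-\int_0^Ty\,d\tau)/T$. Therefore

$$
G-\frac{v^-}2\le\int_0^T\Big(\frac T2+\frac1{2T}-\tau\Big)y\,d\tau-\frac1{2T}
\le\frac{\varepsilon(1+T^2)^2}{16T}-\frac1{2T}.\tag{13}
$$

By (5) and periodicity, the left side is nonnegative. So $(1+T^2)^2\ge8/\varepsilon$, which is (b). This argument does not use the restriction $|x|\le\frac12$ inside the step.

For (c), let $P=n/\bar v$. By periodicity, some step satisfies $\sigma_k\ge\sigma_{k-1}$. Lemma 8 and (6) give $v(t)\le C\varepsilon^{1/4}+\varepsilon|t-t_k|$. Averaging over $|t-t_k|\le P/2$, we obtain

$$
\bar v\le C\varepsilon^{1/4}+\frac{n\varepsilon}{4\bar v},
$$

and the first bound follows.

For the second bound, put $\zeta=\varepsilon^{1/4}+n\sqrt\varepsilon$. If $\zeta$ exceeds a fixed positive constant, the second bound follows from the first by enlarging $C$. So assume that $\zeta$ is small, and also that $\bar v\ge\frac12\varepsilon^{1/4}$. The first bound then shows that $T=1/\bar v$ is of order $\varepsilon^{-1/4}$. By (6), the oscillation of $v$ is at most $\frac12\varepsilon nT\le2\zeta\bar v$. Thus

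$$
v=\frac{1+O(\zeta)}T,\qquad T_k=T(1+O(\zeta)).
$$

Define a continuous periodic function by $\psi=3T^2/32-\tau(T_k-\tau)/2$ on step $k$. Integrating by parts over a period, with the jumps of $v$ included, and using (4), we get

$$
\frac12\sum_{k=1}^nv_k^-\le\sum_{k=1}^nG_k=\oint\psi\,dv\le\varepsilon\oint|\psi|\,dt+\varepsilon\oint|\psi|\,d\dot z .
$$

On step $k$, $\psi$ differs from $\psi_{T_k}$ by $O(\zeta T^2)$. So (10) gives $\oint|\psi|\,dt=nT^3(1+O(\zeta))/32$. Another integration by parts gives

$$
\oint|\psi|\,d\dot z\le\frac K2\oint|\dot\psi|\,dt=\frac K8\sum_{k=1}^nT_k^2=O(\zeta nT^3).
$$

Hence $n/(2T)\le\varepsilon nT^3(1+O(\zeta))/32$. This says $\bar v^4\le\varepsilon(1+O(\zeta))/16$, as required. ∎

**Proof of Theorem 5.** Theorem 4 gives the upper bounds in the first two ranges, and the upper bound up to a constant for all $n$. If $\varepsilon B\le1$, then (7) implies $1+f''v^2\ge0$ almost everywhere, and by continuity throughout each step. So $v\le M_c$ when the robot passes the point where $-f''$ is largest. Lemma 7 now gives $\bar v_n\le\bar v_\infty\le U+O(\varepsilon)$.

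For any $\varepsilon>0$ and $M<M_c$, condition (8) holds for small $a$. Letting $n\to\infty$ in (11), and then $M\to M_c$, gives $\bar v_\infty\ge U$.

For the lower bounds in the three ranges, fix $\lambda\in(0,1)$ and make the following choices. Each satisfies the hypotheses of the proposition used once $\varepsilon$ is small enough.

- In the first range, use Proposition 2 with $a=\lambda\varepsilon$, and note that $\bar v_n\ge\bar v_1$.
- In the second, use Proposition 3 with $a=\lambda\varepsilon$ and $M=\sqrt{an}\to0$. It gives $\bar v\ge M/(2+M^2)$.
- In the third, use Proposition 3 with $M=\lambda M_c$ and $a=\frac12\varepsilon(1-\lambda^2)$. Here $an\to\infty$.

Letting $\lambda\to1$ proves the three asymptotic formulas.

Finally, for $n\ge2$, take $a=\varepsilon/4$ and $M=\min\{M_c/2,\sqrt{an}\}$. Then (11) gives $\bar v_n\ge M/3$. Together with $\bar v_n\ge\bar v_1$, this proves the lower bound up to a constant for all $n$. ∎

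**Proof of Corollary 6.** In every walk of the balanced robot, the centre of mass follows the same circular arc of radius $\ell$. This arc has $\kappa=\tan\alpha$, $B=\frac12$ and $M_c=\cos\alpha$. The range of $z$ has length $\cos\alpha/(4+4\cos\alpha)\le\frac18$, so we can take $K=1$. The upper bounds above use only the path of the centre of mass, and Proposition 1 provides a geometry for the constructions. All estimates depend only on $B$, $M_c$ and $K$, so they are uniform for $\alpha\le\pi/4$. ∎

### 4.2 Limiting the stored momentum

A real disc saturates. For the balanced robot, the momentum stored in the disc and the legs is $\sigma_c$. The next result gives the exact cost of limiting it when the steps are short.

**Theorem 9.** *Fix $\mu>0$ and $0<\rho\le1$. Consider the periodic walks of the balanced robot, of any period, along which the physical momentum $\sigma_c$ stays in an interval of length $\rho\,m\ell\sqrt{g\ell}$. As $\alpha\to0$, the supremum of their physical mean speeds tends to*

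$$
\frac{\rho}{1+\rho^2}\sqrt{g\ell}.
$$

**Proof.** In the units of Section 2.3, (2) becomes

$$
\sigma=\frac{\Lambda v}{\cos\theta}+\sigma_c,\qquad \Lambda=\frac{\cos\alpha}{4\sin^2\alpha},
$$

and the allowed interval has length $\rho\Lambda/\sqrt{\cos\alpha}$.

Choose $k$ with $\sigma_k$ maximal. By Lemma 8, $v_k^+\le C\varepsilon^{1/4}$. For every $j$, the inequality $\sigma_j\le\sigma_k$ gives $v_j^+\le v_k^++\rho\sqrt{\cos\alpha}$. Lemma 7 with $M=\min\{1,\rho+C\varepsilon^{1/4}\}$ proves the upper bound.

Conversely, fix $0<M<\rho$ and $\nu\ge1$. For small $\alpha$, Proposition 3 applies with $a=\frac12\varepsilon(1-M^2)$ and $n=\lceil\nu/a\rceil$. Both $n$ and the period $P$ are $O(1/\alpha)$. So $\sigma$ varies by at most $(P+n)/2=o(\Lambda)$, and $\sigma_c$ varies by at most $\Lambda(M+o(1))$, which is allowed. The speed is at least $(1/M+M+M/\nu)^{-1}$. Now let $\nu\to\infty$ and $M\to\rho$. ∎

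### 4.3 Leaning forward

A robot with a torso can land with its centre of mass ahead of the midpoint between its feet. Its steady speed then need not vanish with the friction. For small friction, stop-and-go gaits are still faster whenever that steady speed is below the take-off speed $M_c$.

**Theorem 10.** *Take a geometry that is regular except that $x$ runs from $(\beta-1)/2$ to $(\beta+1)/2$, and shift HW2 accordingly. Suppose $0<\beta<M_c^2$. As $\varepsilon\to0$,*

$$
\bar v_1\to\sqrt\beta,\qquad \bar v_\infty\to(1+\beta)U>\sqrt\beta .
$$

**Proof.** The shift adds $\beta T_k/2$ to $G_k$ and changes nothing else. The constant speed $\sqrt\beta$ satisfies (7) and (9). For any steady walk, (13) now gives $1\le\beta T^2+\varepsilon(1+T^2)^2/8$. These two facts prove the first limit.

In (12), $T_k$ is replaced by $(1+\beta)T_k$. The proof of Lemma 7 with $M=M_c$ then gives $\bar v_\infty\le(1+\beta)U+O(\varepsilon)$.

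In the proof of Proposition 3, the limit of $2\Phi$ becomes $(1+\beta)R+\beta P_0-R_0$. Fix $M\in(\sqrt\beta,M_c)$ and $a$ satisfying (8). Since $R_0=nM+O(1)$ and $P_0=n/M+O(1)$, this limit has a positive zero for large $n$. The resulting period tends to $(P_0+R_0)/(1+\beta)$ as $\eta\to0$. Letting $n\to\infty$ and then $M\to M_c$ gives $\bar v_\infty\ge(1+\beta)U$.

The strict inequality holds because $M/(1+M^2)$ is increasing on $(0,1]$. ∎

## 5. Stability around the nominal gait

**Theorem 11.** *Each gait constructed in Propositions 2 and 3 can be made locally exponentially orbitally stable, apart from the disc angle, by a feedback that uses the state and the step number modulo $n$. Motions that start close enough to the gait satisfy the friction condition (1).*

**Proof.** We follow the plan of Novaes et al. (2014): use the orientation as a clock, and contract the error during a step by more than the impact expands it.

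Let $\xi$ be the function of $q_N$ that equals $x$ on the geometry. On a given step, let $V(\xi)>0$ and $S(\xi)$ be the nominal speed and momentum. The function $V^2$ is piecewise affine. Extend it affinely a little beyond both ends of the step, extend the geometry smoothly, and extend $S$ by $S'=\xi/V$. Define the error

$$
\mathbf y=(\mathbf e,\dot{\mathbf e},w,b),\qquad \mathbf e=\mathbf q_r-\mathbf h_r^{ref}(q_N),\quad w=\dot\xi^2-V^2,\quad b=\sigma-S .
$$

The disc acceleration absorbs the unactuated equation, so all body accelerations can be assigned. Set $\ddot{\mathbf e}=\mathbf u_1$ and $\ddot\xi=\frac12(V^2)'+u_2$. With $\xi$ as the independent variable, the error dynamics are continuous in $\xi$ and smooth in $(\mathbf y,\mathbf u)$, and they vanish at the origin. Their linearization is

$$
\mathbf e'=\frac{\dot{\mathbf e}}V,\qquad \dot{\mathbf e}'=\frac{\mathbf u_1}V,\qquad w'=2u_2,\qquad b'=\frac{\partial_{\mathbf e}x\cdot\mathbf e}{V}-\frac{\xi\,w}{2V^3}.
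$$

This system is controllable on $[-\frac12,\frac12]$. Indeed, $(\mathbf e,\dot{\mathbf e},w)$ can be steered freely, and a bump in $w$ supported in $(0,\frac12)$ changes only the final value of $b$. So every initial error $\mathbf y_0$ can be steered to zero with $\int|\mathbf u|^2d\xi\le C_0|\mathbf y_0|^2$.

Now minimize $\int|\mathbf u|^2d\xi+r|\mathbf y(\frac12)|^2$. The solution of this linear-quadratic problem is a linear feedback with a continuous gain, which we extend continuously beyond the step. Comparing costs gives $|\mathbf y(\frac12)|^2\le(C_0/r)|\mathbf y_0|^2$.

By transversality, the impact induces a $C^1$ map of errors that fixes the origin and does not depend on $r$. Shifts in the end values of $\xi$ have no first-order effect, because $\mathbf y=0$ is an equilibrium. For large $r$, each of the $n$ step maps therefore has a derivative of norm less than $1$ at the origin. This proves stability.

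On the nominal gait, (7) holds with a uniform margin and the impulses are interior to the friction cone. At equal values of $\xi$, the forces of a nearby motion are close to the nominal ones, and so are its impulses. Hence (1) persists. ∎

The neighbourhood of attraction may depend on $\varepsilon$ and on the gait.

## 6. Numerical example

Take the balanced robot with $\alpha=10^\circ$. Then $v_*\approx0.992\sqrt{g\ell}$ and $U>0.4999$. The table evaluates Theorem 4(a), Theorem 4(b) and Proposition 3, with speeds in units of $v_*$. These are proved bounds, and no simulation is involved.

| $\mu$ | Every steady walk is below | Long stop-and-go gaits exceed | Every walk is below |
|---|---|---|---|
| 0.1 | 0.267 | 0.4999 | 0.509 |
| 0.3 | 0.361 | 0.4999 | 0.527 |
| 0.6 | 0.441 | 0.4999 | 0.553 |
| 0.9 | 0.499 | 0.4999 | 0.580 |

At this step length, stop-and-go walking therefore beats every steady gait for all $\mu\le0.9$. A moderate period can be enough. For $\mu=0.3$, the values $M=0.7$, $a=0.049$ and $n=50$ satisfy the hypotheses of Proposition 3 and give $\bar v>0.414$.

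## 7. Conclusions

A disc lets a biped choose its timing, but friction and the balance of angular momentum still limit its mean speed. On a regular geometry with small friction, gaits that repeat every step reach only $(\frac12+o(1))\varepsilon^{1/4}v_*$. Improving on this by a fixed factor takes a period of order at least $\varepsilon^{-1/2}$ steps. Periods much longer than $\varepsilon^{-1}$ steps reach the asymptotic limit $Uv_*$, and the gaits that do so can be stabilized without slipping.

The exact constants at the two crossovers, where $n$ is of order $\varepsilon^{-1/2}$ or $\varepsilon^{-1}$, remain open. The bounds do not cover variable step lengths, extended double support, or geometries whose centre of mass does not descend at impact.
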